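# THE TYPICAL LIPSCHITZ MODULUS AND THE NUMBER OF STABILITY SETS IN PARAMETRIC CONCAVE QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A concave quadratic function with Hessian of rank $r$ is minimized globally over a polytope. The linear term and the right-hand side are perturbed by uniform noise of size $1/L$. The matrices are not perturbed and may be arbitrarily ill-conditioned. We assume that $L$ bounds the number of constraints, the norms of the data and the radius of the feasible sets, and that feasibility survives twice the noise. In the worst case, the expected number of stability sets met by a parameter segment is shown to be
$$L^{\Theta(1+\log(r+1)/\log\log L)} .$$
The same formula holds for the worst-case median of the upper Lipschitz modulus of the optimal set mapping. Both quantities are therefore polynomially bounded exactly when the bound on the rank is polylogarithmic in $L$. For indefinite objectives the exponent is determined up to a factor $O(\log\log L)$.

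## 1. INTRODUCTION

We study the size of the constants in the Lipschitz stability theory of non-convex quadratic programs. For a symmetric $n\times n$ matrix $C$ and an $m\times n$ matrix $A$, consider

$$\min_x\{f(x,p)\mid x\in M(b)\},\qquad f(x,p)=\tfrac12x^TCx+p^Tx,\quad M(b)=\{x\mid Ax\le b\}, \tag{1}$$

with parameter $y=(p,b)$. Let $\psi(y)$ be the set of global solutions and $r$ the number of negative eigenvalues of $C$.

The *parameter* of a triple $(x,u,s)\in R^n\times R^m\times R^m$ is $(-Cx-A^Tu,\;Ax+s)$. For $I\subset\{1,\dots,m\}$, an *$I$-triple* is a triple with
$$u,s\ge0,\qquad s_j=0\ \ (j\in I),\qquad u_j=0\ \ (j\notin I).$$
It is *optimal* if $x\in\psi(y)$ for its parameter $y$. The *stability set* $S_I$ consists of the parameters of optimal $I$-triples. We write $N(Y)$ for the number of sets $I$ with $S_I\cap Y\neq\emptyset$. This number bounds how many linear formulas are needed to describe $\psi$ on $Y$.

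Robinson (1981) proved that polyhedral multifunctions are locally upper Lipschitzian, which covers convex problems (1). Klatte (1983) obtained this property of $\psi$ for arbitrary $C$, although $\psi$ may then jump and need not be polyhedral. His theorem leaves open how large the modulus is and how far the estimate extends. In the worst case a segment meets exponentially many stability sets, even for $C=0$ (Murty, 1980). It is thus natural to ask about typical parameters.

For linear programs, polynomial bounds on the length of parametric paths are due to Spielman and Teng (2004), who perturb the matrix. Kelner and Spielman (2006) and Bach et al. (2025) obtain such bounds with a random right-hand side and objective. Beier and Vöcking (2006) and Friedlander (2026) treat the stability of binary problems with random costs. Kelner and Nikolova (2007) treat randomly rotated quasi-concave objectives of fixed rank on integral polytopes. None of these results applies to (1) with general $A$ and $r$. The difficulty is that a global minimizer is selected among many local ones, and this selection can favor nearly degenerate points.

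Let $L\ge16$, and let $Y$ be a nonempty convex set of parameters. We call $(C,A,Y)$ *$L$-admissible* if

(i) $m\le L$, $\|C\|\le L$, $\|A\|\le L$ and $Y\subset LB$;

(ii) $\emptyset\ne M(b)\subset LB$ whenever $\|b-b'\|_\infty\le2/L$ for some $(p',b')\in Y$.

Here $B$ is the Euclidean unit ball, and unmarked norms are Euclidean or spectral. Condition (ii) implies $n<m$. The noise $\omega$ is uniform on $[-1/L,1/L]^{n+m}$.

The purpose of this paper is to show that, for concave objectives, the governing exponent is
$$\kappa=1+\frac{\log(r+1)}{\log\log L}. \tag{2}$$
Section 3 gives upper bounds $L^{O(\kappa)}$ for the number of stability sets on a segment, the Lipschitz modulus and the reciprocal of the radius of stability. They rest on the lemmas of Section 2. Section 4 gives concave examples with lower bounds $L^{\Omega(\kappa)}$. Without a restriction on the rank, the answer is $\exp\Theta(\log^2L/\log\log L)$. For indefinite $C$ we prove the upper bounds only with exponent $1+\log(r+1)$, and we do not know whether (2) suffices there.

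Throughout, $c$ and $O(\cdot)$ stand for positive absolute constants, which we do not optimize. The symbol $\Delta$ denotes the difference between corresponding quantities of two objects. Selections are made semialgebraically, so all sets below are measurable.

## 2. THREE COUNTING LEMMAS

In this section $L$ exceeds a large absolute constant, $n\le m\le L$, and $\|C\|,\|A\|\le1$. The parameter $y$ is uniform on a ball $Q$ of radius $\sigma\le1/L$, and $\lambda Q$ is the concentric ball of radius $\lambda\sigma$.

A triple is *bounded* if $\|x\|,\|u\|,\|s\|\le1$. It is *near $y$* if its parameter is within $\varepsilon$ of $y$. An index $j$ is *$\theta$-thin* if $u_j+s_j\le\theta$. Any two triples satisfy
$$\Delta u^T\Delta s=\Delta x^TC\Delta x+\Delta p^T\Delta x+\Delta u^T\Delta b. \tag{3}$$

The first lemma uses a subdivision of the negative eigenspace, as in Vavasis (1992).

**Lemma 1.** *Let $\theta\le\sigma^{12}$, $\varepsilon\le\theta^2/20$ and $\ell\ge0$. The expected number of sets $I$ having a bounded $I$-triple near $y$ with at least $\ell$ $\theta$-thin indices is at most $15(9/\theta)^rL^{-\ell}$.*

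*Proof.* Split $B\subset R^n$ into at most $(9/\theta)^r$ sets $Z$ whose projections on the negative eigenspace have diameter at most $\theta/2$. Within each $Z$ we have $\Delta x^TC\Delta x\ge-\theta^2/4$.

Take two of the triples in question with $x,\tilde x\in Z$. By (3), $u^T\tilde s+\tilde u^Ts\le\theta^2/4+6\varepsilon<\theta^2$. If both have the same set $J$ of thin indices, their index sets therefore agree outside $J$. So each pair $(Z,J)$ contributes at most $2^{|J|}$ sets. Let $E\subset Q$ be the event that it contributes.

Fix $y^0$, put $\tau=\sigma/L^2$, and consider the parameters $y^0+(A^Tt,\beta)$, where $t$ and $\beta$ are supported on $J$ with entries in $[-\tau,\tau]$. Suppose two of them lie in $E$. In (3) use $\Delta u^T\Delta s\le0$, $A\Delta x=\Delta b-\Delta s$ and the thinness of $J$. This gives
$$\Delta t^T\Delta\beta\le\theta^2/4+6\varepsilon+2\tau m(2\theta+2\varepsilon)\le\theta .$$
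Hence $\|\Delta t\|\le\sqrt\theta$ on every section $t-\beta=\text{const}$, and at most a fraction $(\sqrt\theta/\tau)^{|J|}\le L^{-3|J|}$ of the pairs $(t,\beta)$ lead into $E$. Integration over $y^0\in(1+1/m)Q$ gives $\Pr(E)\le e^2L^{-3|J|}$. Finally, $\sum_{j\ge\ell}(2mL^{-3})^j\le2L^{-\ell}$. ∎

The next lemma uses the shear of Minty (1962). It says that, on average, nearly optimal points fill only one small ball.

**Lemma 2.** *Let $W\subset(1+1/m)Q\times2B$ be a set of pairs $(y,z)$, and let $\rho>0$. Suppose that to each pair is attached a point $x$ with $\|x-z\|\le(1+1/m)\rho$, and that any two pairs with the same $b$ satisfy*
$$\Delta p^T\Delta x\le\frac{\sigma}{2m^2}\big(\|\Delta x\|^2+\rho^2\big).$$
*Then $\operatorname{vol}W\le e^8\operatorname{vol}Q\cdot\operatorname{vol}(\rho B)$.*

*Proof.* Replace $p$ by $p-(\sigma/m)z$. This preserves volume, and the new parameter lies in $(1+3/m)Q$. For two pairs with the same new parameter we have $2\Delta z^T\Delta x\le(\|\Delta x\|^2+\rho^2)/m$. Therefore
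$$\|\Delta z\|^2\le\|\Delta z-\Delta x\|^2+\rho^2/m\le4(1+2/m)^2\rho^2 .$$
By the isodiametric inequality, each section has volume at most $e^2\operatorname{vol}(\rho B)$. ∎

The factor $\log\log L$ originates in the third lemma. Its idea is that tightening the nearly active constraints loses little probability, while making the solution behave like that of a linear program.

**Lemma 3.** *Suppose $b\ge\sigma\mathbf 1$ on $2Q$. Let $\vartheta=\sigma^{1200}$ and $\varepsilon\le\vartheta^5$. Put $\Lambda=\sqrt{\log L}$ if $C$ is negative semidefinite, and $\Lambda=2$ otherwise. Fix an index set $I_0$ and a real $a\ge1$.*

*Consider the sets $I$ with $|I\triangle I_0|\le a$ that have a bounded optimal $I$-triple near $y$ with at least $a/\Lambda$ $\vartheta$-thin indices. Their expected number is at most $2$.*

*Proof.* We may assume $a\le m$. We consider only sets with $|I\triangle I_0|\le a$; there are at most $L^{2a}$ of them.

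*Step 1: general $C$.* Put $\theta=\sigma^{10}$. Suppose $\ell$ prescribed indices are $\theta$-thin for some $I$-triple near $y$. Then $y$ lies within $2\sqrt m\,\theta$ of a fixed subspace of codimension $\ell$. This has probability at most $(4m^{3/2}\theta/\sigma)^\ell\le L^{-7\ell}$.

With $\ell=\lceil a/2\rceil$, it follows that the expected number of sets $I$ having a triple near $y$ with at least $a/2$ $\theta$-thin indices is at most $L^{2a-6\ell}\le1$. This proves the case $\Lambda=2$.

From now on $C=-D$ with $D$ positive semidefinite. By what was just shown, we may restrict attention to triples with fewer than $a$ $\theta$-thin indices. Let $\mathcal N$ be the expected count under this restriction. We must prove $\mathcal N\le1$. Put
$$v=D^{1/2}x,\quad K=\log L,\quad \rho=\sigma^{11},\quad \tau=\sigma^{30},\quad \delta=\sigma^{100}.$$

Let $(x,u,s)$ be bounded and optimal, with parameter in $2Q$. If $\|x'\|\le3$ and $Ax'\le b+\lambda\mathbf1$, then $x'/(1+\lambda/\sigma)$ is feasible. Hence
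$$f(x',p)\ge f(x,p)-15\lambda/\sigma. \tag{4}$$
For two such triples with the same $I$ we have $|u^TA\Delta x|\le\|\Delta b\|$, so (4) gives
$$\|\Delta v\|\le6\sqrt{\|\Delta b\|/\sigma}. \tag{5}$$

*Step 2: tightening.* For a triple being counted, let $J=\{j\notin I\mid s_j\le\theta\}$. A *tightening* is a triple $(x,u,s')$ with $0\le s'_j\le s_j/K$ for $j\in J$ and $s'_j=s_j$ otherwise. It is again bounded and optimal, and thin indices remain thin.

If $\|h\|\le2\rho$ and $Ah\le s'+\lambda\mathbf1$, then $A(Kh)\le s+K\lambda\mathbf1$, because $2K\rho\le\theta$. Apply (4) to the original triple and $x'=x+Kh$:
$$\tfrac K2h^TDh\le(p-Dx)^Th+15\lambda/\sigma .$$
Adding two such inequalities, we see that any two tightenings with $\|\Delta x\|\le2\rho$ satisfy
$$(K-1)\|\Delta v\|^2\le-\Delta p^T\Delta x+30\|\Delta b\|/\sigma. \tag{6}$$

Shortening each interval $[\alpha,\alpha+s]$ of a family to $[\alpha,\alpha+s/K]$ divides the measure of the union by at most $K$. Apply this to the coordinates $b_j$, $j\in J$, one after another. For fixed $I$ and $J$, the points $y$ having a tightening near them then occupy at least $K^{-a}$ times the volume of the points counted originally.

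Let $\Omega_I$ be the set of $(y,z)$ for which some tightened $I$-triple near $y$ has $\|x-z\|\le\rho$. Given $I$, $y$ and $z$, the slacks are determined to within $2\rho+2\varepsilon<\theta/2$. Hence $J$ is determined, and
$$\mathcal N\le K^a\sum_I\frac{\operatorname{vol}\Omega_I}{\operatorname{vol}Q\cdot\operatorname{vol}(\rho B)}. \tag{7}$$

*Step 3: a Gaussian cost hardly moves $v$.* We compute these volumes by writing
$$y=y^0+(\tau D^{1/2}\xi,0)+\zeta$$
and integrating over $y^0=(p^0,b^0)$. Here $\xi$ is standard Gaussian, and $\zeta$ is independent and uniform on $\delta B$.

For each $I$ choose, if possible, one tightening whose right-hand side is within $2\delta$ of $b^0$. Put $Z^2=10a\log L$. Let $\Xi(b^0)$ be the set of $\xi$ such that $\|\xi\|\le L$ and $|\xi^T\Delta v|\le Z\|\Delta v\|$ for all pairs of chosen triples. Its probability is at least $1-2L^{4a-5a}-n/L^2\ge1/2$. Restricting to $\xi\in\Xi(b^0)$ thus loses at most a factor $2$ in each volume.

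By (5), *any* two tightenings with right-hand sides within $2\delta$ of $b^0$ satisfy
$$|\xi^T\Delta v|\le Z\|\Delta v\|+\sigma^{47}\qquad(\xi\in\Xi(b^0)). \tag{8}$$

Fix $(y^0,z)$. Call a tightening *relevant* if it certifies $(y,z)\in\Omega_I$ for some $I$, some $\zeta$ and some $\xi\in\Xi(b^0)$. Its parameter is within $2L\tau$ of $y^0$. For two pairs $(y^0,z)$ with the same $b^0$, relevant triples satisfy $(\Delta p^0)^T\Delta x\le128L\tau/\sigma$, by (4). Lemma 2 therefore shows that the pairs having a relevant triple occupy volume at most $e^8\operatorname{vol}Q\cdot\operatorname{vol}(\rho B)$.

For such a pair, let $v^0$ belong to one relevant triple. By (6) and (8), every other relevant triple satisfies
$$(K-1)\|v-v^0\|^2\le2\tau Z\|v-v^0\|+\sigma^{76},$$
and hence $\|v-v^0\|\le3\tau Z/K$.

*Step 4: comparison with a linear program.* Let $v_I(b)$ belong to a selected tightened $I$-triple with right-hand side within $\varepsilon$ of $b$. Put $w_I=(v_I(b)-v^0)/\tau$. This vector does not depend on $\xi$.

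Suppose $\xi\in\Xi(b^0)$ and $(y,z)\in\Omega_I$. Step 3, (5) and (8) give $\|w_I\|\le4Z/K$ and $|\xi^Tw_I|\le4Z^2/K+1$. So the Gaussian density at $\xi$ is at most $\exp(5Z^2/K)=e^{50a}$ times the density at $\xi'=\xi-w_I$.

Regard the certifying triple as a triple for the Hessian $0$. This changes its cost parameter by $-Dx$. By (5), its new parameter is within $10\sqrt{\varepsilon/\sigma}\le\vartheta^2/20$ of
$$y^0+(\tau D^{1/2}\xi'-D^{1/2}v^0,\,0)+\zeta .$$
For each $I$ and $\zeta$, change the variable from $\xi$ to $\xi'$. Then sum over $I$, and apply Lemma 1 to $\zeta$ with $\xi'$ fixed, with $r=0$ and radius $\delta$. Together with (7), this gives
$$\mathcal N\le K^a\cdot2e^8\cdot e^{50a}\cdot15L^{-a/\Lambda}.$$
Since $L^{-a/\Lambda}=e^{-a\sqrt{\log L}}$, the right side is at most $1$ for large $L$. ∎

## 3. MAIN STABILITY RESULTS

In this section $\kappa$ is given by (2) if $C$ is negative semidefinite, and $\kappa=1+\log(r+1)$ otherwise.

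**Theorem 1.** *There is an absolute constant $c$ such that, for every $L$-admissible $(C,A,Y)$ and every $y^\circ\in Y$,*
$$\mathbb E\,N(y^\circ+\omega+L^{-c\kappa}B)\le c\kappa. \tag{9}$$
*Consequently, $\mathbb E\,N(Y+\omega)\le L^{O(d\kappa)}$ if $Y$ has dimension $d\ge1$.*

*Proof.* The second assertion follows by covering $Y$ with balls. To prove (9), we apply Lemma 3 at a sequence of scales. The changes of scale use the local norms of interior point theory (Nesterov and Nemirovskii, 1994).

*Step 1: normalization.* Enlarge the noise cube by the factor $1+1/(4m)$, and mix the uniform distributions on balls of radius $1/(4mL)$ centered in it. The density of $\omega$ is at most twice that of the mixture. So it suffices to treat one such ball $Q$.

By (ii), we can translate $x$ so that $b\ge\mathbf1/(2L)$ on $2Q$. The relation $u^Tb=-x^T(Cx+p)$ then bounds all optimal triples on $2Q$ by $L^{O(1)}$. Divide $C,A,p,b$ by $L$, multiply $x,u,s,p,b$ by a suitable factor $L^{-O(1)}$, and replace $L$ by a suitable power of itself.

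We reach the setting of Section 2 with $\sigma=1/L$. Moreover $b\ge\sigma\mathbf1$ on $2Q$, and all optimal triples on $2Q$ are bounded.

Put
$$\eta=L^{-6},\qquad\vartheta=L^{-9600},\qquad\rho_k=(\vartheta/L^2)^k,\qquad a_k=10^4(r+1)\Lambda^{1-k}.$$
Let $k^*$ be the first index with $a_{k^*}\le1$, so that $k^*=O(\kappa)$. Let $\varepsilon=\vartheta^5\rho_{k^*}^2$. Whenever $S_I$ meets $y+\varepsilon B$, select an optimal $I$-triple $(x^*,u^*,s^*)$ with parameter $y'\in y+\varepsilon B$. We call it the *witness* of $(I,y)$.

*Step 2: local norms.* Fix a level $1\le k\le k^*$, and write $\rho=\rho_k$ and $\mu=\rho^2$. For $(y,z)\in2Q\times2B$, let $x$ minimize the strongly convex function
$$f(x,p)+\|x-z\|^2-\mu\sum_j\log(b-Ax)_j .$$
Put $s=b-Ax$ and $u_j=\mu/s_j$, and let $S,U$ be the corresponding diagonal matrices. Then $(x,u,s)$ has parameter $(p-2z,b)$ for the Hessian $C+2\,\mathrm{Id}$. Multiplying the stationarity condition by $x$ gives $\|x\|^2+\sigma\|u\|_1\le1+7\|x\|$. Hence $u_j,s_j\in[\mu/L^2,L^2]$.

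Define
$$\|d\|_{y,z}=\min\{\|(e,t,\beta)\|\mid d=(\rho e+A^TUt,\;S\beta)\}.$$
Then $\|d\|/(2L^2)\le\|d\|_{y,z}\le L^2\|d\|/\mu$. We need three facts.

(A) Differentiate $(x,u,s)$ in the direction $d$, and put $\gamma=S^{-1}\dot s$. By (3),
$$\|\gamma\|^2+\|\dot x\|^2/\mu\le-e^T\dot x/\rho+\gamma^T(t+\beta)-t^T\beta .$$
The left side is therefore at most $4\|d\|_{y,z}^2$. By integration, a step of local norm $\alpha\le1/10$ changes each $s_j$, each $u_j$ and the norm itself by factors at most $e^{3\alpha}$. It moves $x$ by at most $3\alpha\rho$. A change of $z$ alters $s_j$ and $u_j$ by factors at most $\exp(4\|\Delta z\|/\rho)$.

(B) Let $(\bar u,\bar s)$ belong to level $k-1\ge1$ at the same $(y,z)$. By (3), $u^T\bar s+\bar u^Ts\le2m\rho_{k-1}^2$. Thus $u\le2m\bar u$ and $s\le2m\bar s$. The norm of level $k-1$ is then at most $2m$ times that of level $k$.

(C) For a witness with $\|x^*-z\|\le\rho$, take $(x,u,s)$ at $(y',z)$. By (3),
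$$(\|x-x^*\|-\rho)^2+u^Ts^*+s^Tu^*\le(m+1)\mu .$$
So $\|x-x^*\|\le2m\rho$ and $\sum_j(s_j^*/s_j+u_j^*/u_j)\le m+1$.

*Step 3: frames.* A *frame* is a pair $(y^0,z)$ together with the ellipsoid
$$E=\{y\mid\|y-y^0\|_{y^0,z}\le\eta\}.$$
It *sees* the witness of $(I,y)$ if $y\in E$ and $\|x^*-z\|\le\rho$. In that case $\|y'-y^0\|_{y^0,z}\le2\eta$.

With $(x,u,s)$ now taken at $(y^0,z)$, put $H=(\mathrm{Id}/\mu+A^TS^{-2}A)^{1/2}$. Transform triples by
$$(x^*,u^*,s^*)\mapsto L^{-2}\big(H(x^*-x),\;U^{-1}u^*,\;S^{-1}s^*\big).$$
This is an affine change of problem (1), and it preserves optimality. The new matrices $H^{-1}CH^{-1}/\mu$ and $S^{-1}AH^{-1}$ have norm at most $1$. The ellipsoid $E$ becomes a ball of radius $L^{-8}$, whose center has right-hand side $L^{-2}\mathbf1$.

By (A) and (C), the witnesses seen by the frame become bounded. The distance from $y'$ to $y$ becomes at most $\varepsilon/\mu\le\vartheta^5$. Thus Lemma 3 applies in every frame.

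*Step 4: the total weight of the frames.* We claim that the frames which see some witness occupy volume at most $e^8\operatorname{vol}Q\cdot\operatorname{vol}(\rho B)$.

Write $y'-y^0=(\rho e+A^TUt,S\beta)$ with $\|(e,t,\beta)\|\le2\eta$. Put $u'=u-Ut$ and $s'=s+S\beta$. In terms of the displacement $h$ from $x$, the problems for $y^0$ and $y'$ minimize, respectively,
$$F^0(h)=-u^TAh+P(h)\ \text{ on }Ah\le s,\qquad F'(h)=-u'^TAh+P(h)+\rho e^Th\ \text{ on }Ah\le s'.$$
Here $P(h)=2(z-x)^Th+\frac12h^TCh$, and $\|z-x\|=O(m\rho)$.

Let $\lambda=1-3\eta$. If $Ah\le s$, then $A(\lambda h)\le s'$. Since $0\le u-\lambda u'\le5\eta u$, we also have $(u-\lambda u')^TAh\le5\eta m\mu$. Consequently
$$F'(\lambda h)\le F^0(h)+O(\eta)(\|h\|^2+m^2\mu).$$
The same holds with the two problems exchanged. Now $h^*=x^*-x$ minimizes $F'$. Hence $\hat h=\lambda h^*$ is feasible for $y^0$, and every $h$ feasible for $y^0$ satisfies
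$$F^0(\hat h)\le F^0(h)+O(\eta)(\|h-\hat h\|^2+m^2\mu).$$

Attach $x+\hat h$ to the frame. This point is within $(1+1/m)\rho$ of $z$, and $y^0\in(1+1/m)Q$. Adding the last inequality for two frames with the same $b^0$ gives the remaining hypothesis of Lemma 2. The claim follows.

By (A), for every $y\in Q$ and every $z$,
$$\int\frac{\mathbf1[y\in E]}{\operatorname{vol}E}\,dy^0\ge\frac12 .$$
Integrate also over $z\in x^*+\rho B$ and use the claim. We obtain the following principle.

(D) Suppose that in each frame of level $k$, for $y$ uniform on $E$, the expected number of witnesses of a given kind seen by the frame is at most $2$. Then, for $y$ uniform on $Q$, the expected number of witnesses of that kind is at most $4e^8$.

*Step 5: passing between levels.* To a frame of level $k$ assign the set
$$I_0=\{j\mid s_j/\bar s_j\le u_j/\bar u_j\}.$$
Here $(\bar u,\bar s)$ belongs to level $k-1$ at the same $(y^0,z)$, and $\bar u=\bar s=\mathbf1$ if $k=1$. The product of the two ratios is $(\vartheta/L^2)^2$. So, by (A) and (C), a witness seen by the frame satisfies
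$$s_j^*\le4m\vartheta L^{-2}\bar s_j\quad(j\in I_0\setminus I),\qquad u_j^*\le4m\vartheta L^{-2}\bar u_j\quad(j\in I\setminus I_0).$$

Let $(y^1,z^1)$ be a frame of level $k-1$ which sees the same witness. Pass from $(y^0,z)$ through $(y,z)$ and $(y,z^1)$ to $(y^1,z^1)$. By (A) and (B), $\bar u_j$ and $\bar s_j$ change by factors at most $e^9$.

Hence every index in $I\triangle I_0$ is $\vartheta$-thin in the coordinates of every frame of level $k-1$ that sees the witness. If $k=1$, these indices are $\vartheta$-thin in the coordinates of Step 1.

For each witness, let $d_k$ be the maximum of $|I\triangle I_0|$ over the frames of level $k$ that see it. Every witness is of one of three kinds.

* $d_1\ge a_1$. By Lemma 1, the expected number of these is at most $15$.
* $d_{k-1}<a_{k-1}$ and $d_k\ge a_k$ for some $2\le k\le k^*$. By Lemma 3 and (D) at level $k-1$, the expected number is at most $4e^8$ for each $k$.
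* $d_{k^*}=0$. For given $y$, a frame of level $k^*$ sees at most one of these. By (D), their expected number is at most $4e^8$.

The total is $O(k^*)$, and $\varepsilon=L^{-O(k^*)}$. This proves (9). ∎

We deduce a quantitative form of Klatte's theorem for most parameters.

**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\delta<1$. With probability at least $1-\delta$, the mapping $\psi$ is single-valued and affine on a ball of radius $\delta^7L^{-O(\kappa)}$ about $y^\circ+\omega$. Its Lipschitz modulus there is at most $\delta^{-7}L^{O(\kappa)}$.*

*Proof.* Let $\alpha=\delta L^{-c\kappa-3}$. Add to $\omega$ an independent vector uniform on the cube $V=[-\alpha,\alpha]^{n+m}$. This changes the distribution by at most $\delta/3$ in total variation. By (9), with probability at least $1-\delta/3$, the set $y^\circ+\omega+2V$ meets at most $N=3c\kappa/\delta$ stability sets.

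For each of these, consider the linear map taking $(x,u_I,s_{I^c})$ to its parameter. If it is singular, $S_I$ lies in a hyperplane. Otherwise it determines linear functions $x_I(y)$ and $b-Ax_I(y)$, and a quadratic function $f(x_I(y),p)$.

Collect the equations of the hyperplanes, the components of the slacks, and the pairwise differences of the quadratic functions. Discard the zero polynomials. At most $(m+1)N^2$ polynomials remain, each of degree at most two.

On a subcube free of their zeros, the feasibility of the points $x_I$ and the order of their values do not change. Identical value functions give identical points, because $x_I$ is the gradient of the value with respect to $p$. So $\psi$ is single-valued and affine on such a subcube.

For a nonzero polynomial $g$ of degree at most two, the inequality of Brudnyi and Ganzburg (1973) bounds the relative volume of $\{|g|\le t\sup_V|g|\}$ in $V$ by $4(n+m)\sqrt t$. A step of maximum norm $\gamma\le\alpha$ from a point of $V$ changes $g$ by at most $11(\gamma/\alpha)\sup_V|g|$, by polarization.

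The cube of half side $\gamma$ about our random point thus contains a zero with probability $O(m^2N^2\sqrt{\gamma/\alpha})$. This is at most $\delta/3$ for some $\gamma=\delta^7L^{-O(\kappa)}$. Finally, an affine map bounded by $L$ on a ball of radius $\gamma$ has modulus at most $L/\gamma$. ∎

## 4. CONCAVE PROGRAMS WHICH ATTAIN THE BOUNDS

In this section $\kappa$ is given by (2).

**Theorem 2.** *There is an absolute $c>0$ with the following property. For all sufficiently large $L$ and all integers $0\le r\le L$, there is an $L$-admissible $(C,A,Y)$, with $C$ negative semidefinite of rank at most $r$ and $Y$ a segment, such that*
$$\mathbb E\,N(Y+\omega)\ge L^{c\kappa}.$$
*Moreover, for the midpoint $y^\circ$ of $Y$, with probability at least $1/2$ every upper Lipschitz modulus of $\psi$ at $y^\circ+\omega$ is at least $L^{c\kappa}$.*

The construction alternates between two devices. A *comb* turns small, accurately known capacities into closely spaced local minima. A *staircase* turns many combs into a small positive slack. Sums of independent slacks then supply much smaller accurate capacities for the next combs.

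Let $q$ be a large integer, and put $T=4^q$.

Fix a depth $1\le j\le q^2$, and put $\rho=2^{-j}$. In nonnegative variables $z_0,\dots,z_j,s_1,\dots,s_j$, consider the packing constraints
$$z_{k-1}+s_k+2z_k\le w_k,\qquad s_k+4z_k\le w'_k\qquad(k=1,\dots,j), \tag{10}$$
where
$$1\le w_1\le w_1'\le4w_2\le4w_2'\le\dots\le4^{j-1}w'_j\le1+q^{-9}. \tag{11}$$
With $\pi_k=2-k/j$, the profit is
$$\sum_k\pi_kz_k+3\sum_k(z_{k-1}+s_k+2z_k)+\chi(z,s).$$
The perturbation $\chi$ is concave, piecewise linear and $T^{-2}$-Lipschitz in the $\ell_1$ norm. Let $-h(v)$ be the maximal profit subject to $z_0=v$. Then $h$ is convex. A *comb* is the function
$$F(v)=h(v)-v^2/8+\phi v\qquad(0\le v\le w_1),$$
with $\phi$ uniform on $[-5,5]$. This is a packing version of the folding constructions of Klee and Minty (1972) and Yarotsky (2017).

Call $v$ *right-minimal* if $F(v')\ge F(v)$ for all $v'\ge v$.

**Lemma 4.** *There are at most $2^j+1$ points, called knots and independent of $\phi$, such that the following hold.*

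(a) *While $\phi$ ranges over an interval of length $\rho$, all local minimizers stay in an interval of length $8\rho$. The function $F$ decreases if $\phi<-3$ and increases if $\phi>3$.*

(b) *For $\phi$ outside a set of measure $1/T$, all local minimizers are knots.*

(c) *For $\phi$ outside a set of measure $O(q^{-9})$, distinct local minimizers are at least $\rho/2$ apart. Also, for each right-minimal $v$ other than a knot, there is $v'<v$ with $F(v)-F(v')\ge\rho(v-v')/32$.*

*Proof.* Put $g_k(z)=\frac12\min\{z+w'_k-w_k,\;w_k-z\}$. Let $e_k$ be the slack of the first constraint in (10). Feasibility implies
$$z_k=g_k(z_{k-1})+e_k/2-d_k,\qquad d_k\ge0 .$$
Each $g_k$ is $\frac12$-Lipschitz. An increment added in the $k$th step of this recursion therefore raises $\sum\pi_iz_i$ at a rate between $4$ and
$$\pi_k-\sum_{i>k}\pi_i2^{k-i}\ge\max\{1/j,\,2^{k-j}\}. \tag{12}$$

Let $\gamma(v)$ be the point with all $e_k=d_k=0$; it is feasible by (11). Compared with $\gamma(v)$, the unperturbed profit falls by at least $\sum(e_k+d_k/j)$. The distance from $\gamma(v)$ is $O(\sum(e_k+d_k))$. So $\gamma(v)$ is optimal in spite of $\chi$.

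The knots are the endpoints and the points where some minimum switches. The *level* of an interior knot is the first $k$ at which this happens. There are at most $2^{k-1}$ knots of level $k$.

Call the intervals between knots *edges*. On an edge, $z_j$ has slope $\pm\rho$ and lies in $[0,w'_j/4]$. So each edge has length at most $(1+q^{-9})\rho$. There are at most $1/\rho$ edges, of total length at least $1$. Hence at most $2q^{-9}/\rho$ of them are shorter than $\rho/2$.

At a knot of level $k$, the slope of $z_k$ changes from $2^{-k}$ to $-2^{-k}$, and $\gamma'$ jumps by $O(2^{-k})$. By (12), $h'$ jumps there by at least $\rho$. Thus
$$F'(v'-)-F'(v+)\ge(v'-v)/4-\rho\qquad(v<v').$$
Together with $|h'(v)-v/4|\le3$, this proves (a).

The total variation of $\gamma'$ is $O(j)$. The derivative of $-\chi\circ\gamma$ is $O(T^{-2})$, and its downward jumps total $O(jT^{-2})$. Hence $h'$ increases by only $O(jT^{-2})$ in total inside the edges. A local minimizer inside an edge requires $-\phi$ to lie in one of the jump intervals of $h'(v)-v/4$ there. This proves (b).

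Call an edge *exceptional* if it is shorter than $\rho/2$, or if $h'$ increases on it by more than $\rho/32$. There are $O(q^{-9}/\rho)$ such edges. For $\phi$ outside a set of measure $O(q^{-9})$, (b) holds, and on each exceptional edge either $F'>\rho$ throughout or $F'<-\rho$ throughout.

At a point of any other edge, the chord of $F$ from the left end has slope at least $\rho/16-\rho/32$ greater than the chord to the right end. This gives the assertion about right-minimal points.

Between two local minimizers lies a local maximizer. It is neither a knot nor in an exceptional edge, so the minimizers are at least $\rho/2$ apart. ∎

Put $\nu=q^6$ and $P=10^{-4}$. For $0\le\xi\le20\nu$, let
$$G(\xi)=P\xi-\xi^2+\min\{\zeta\mid\zeta\ge(2i+1)\xi-i(i+1),\ i=0,\dots,20\nu-1\}. \tag{13}$$
Thus $G(\xi)=P\xi+(\xi-i)(i+1-\xi)$ on $[i,i+1]$. We allow perturbations of size $T^{-2}$ in the linear costs and right-hand sides. These move the values of $G$, and its knots at the integers, by at most $1/T$.

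A *staircase of depth $N$*, where $3\le N\le q^2$, uses $\nu$ combs of each depth $1,\dots,N$. It is the problem
$$E(\tau)=\min\Big\{G(\xi)+\sum_iF_i(v_i)\ \Big|\ X:=\xi+\sum_i\rho_iv_i\ge\tau\Big\}. \tag{14}$$
The $\phi_i$ and $\tau$ are independent, and $\tau$ is uniform on $[9\nu,11\nu]$. All other data are fixed. Let $R$ be the least value of $X-\tau$ among the optimal solutions.

**Lemma 5.** (a) *With probability at least $1-q^{17}/T$, we have $R\le8\cdot4^{-N}$, and every feasible point costs at least $E(\tau)+(20/T)(X-\tau-R)$.*

(b) *With probability at least $0.9$, we have $R\ge2q^{-9}4^{-N}$.*

*Proof.* (a) Subtract $\alpha X$ from the cost, where $\alpha\in\{0,20/T\}$. Take any optimal solution, with surplus $R'=X-\tau$. We first bound $R'$. For $\lambda\in[\alpha,1]$ put
$$D_j(\lambda)=(\lambda-\alpha)R'+\sum_{i:\ \mathrm{depth}\,\ge j}\Big[F_i(v_i)-\lambda\rho_iv_i-\min_v\big(F_i(v)-\lambda\rho_iv\big)\Big].$$
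These functions are convex, and $0\le D_{j+1}\le D_j$.

Compare the solution with the point which takes the minimizers for $\lambda=P$ and the least feasible knot of $G$. This gives $D_1(P)\le1$. For $\alpha=0$, the same comparison gives
$$E(\tau')-E(\tau)\le P(\tau'-\tau)+1\qquad(3\nu\le\tau\le\tau'\le19\nu). \tag{15}$$

Suppose $\lambda_j$ is an interior minimizer of $D_j$. Then $\sum\rho_iv_i-R'$, summed over depths at least $j$, lies between the least and the greatest value of $\sum\rho_i\bar v_i$, where each $\bar v_i$ is a minimizer for $\lambda_j$. Switch the $\bar v_i$ one at a time. By Lemma 4(a), some choice exceeds that quantity by between $0$ and $8\cdot4^{-j}$. This choice is feasible, so optimality yields
$$D_j(\lambda_j)\le8(\lambda_j-\alpha)4^{-j}. \tag{16}$$

Divide $[0,1]$ into intervals of length $\delta=P/(6q^2)$. Across one of them, $\rho_i\bar v_i$ increases by at most $8\rho_i^2$. The mean increase over $\phi_i$ is $\delta\rho_i^2w_1/10$. Both statements follow from Lemma 4(a).

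By Hoeffding's inequality, with probability at least $1-1/T$, the slope of every $D_j$ increases by at least $\nu\delta4^{-j}/20$ across every such interval. Since $\nu\delta^2>640$, a point where $D_j\le32\cdot4^{-j}$ is then within $3\delta$ of a minimizer of $D_j$.

Starting from $\lambda_0=P$ and using (16), we find successively $|\lambda_j-\lambda_{j-1}|\le3\delta$. All $\lambda_j$ thus lie in $[P/2,3P/2]$. For $j=N$, (16) gives $R'\le8\cdot4^{-N}$.

Now let $\alpha=20/T$. It remains to show that a solution $x$ of (14) with surplus $R$ also minimizes the modified cost. If it does not, a modified optimum $x'$ has $0<\Delta X=X'-X\le1/8$.

The surplus of $x'$ is positive, so each of its variables is a local minimizer of its own modified cost. By Lemma 4(b), all are knots, except with probability $\nu N/T$.

Since $\xi$ is right-minimal for $G$, either $\xi'\le\xi$ or $\xi'\ge\xi+1/3$. In both cases some comb has $\rho_i|\Delta v_i|\ge\Delta X/(\nu N)$. The modified cost of $x$ exceeds that of $x'$ by at most $\alpha\Delta X$. So the knot $v_i'$ ceases to be optimal after a shift of $\phi_i$ by $2\alpha\nu N\rho_i$ in a suitable direction.

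With the other data fixed, each knot is optimal for an interval of values of $\phi_i$. Thus $\phi_i$ is within $2\alpha\nu N\rho_i$ of one of at most $4/\rho_i$ endpoints. Summing over $i$ gives probability $O(\alpha\nu^2N^2)$, and (a) follows.

(b) With probability $1-O(1/q)$, Lemma 4(c) holds for all combs. Assume that it does.

If $R=0$ then, apart from finitely many $\tau$, some variable of an optimal solution is not a knot. That variable is right-minimal. By Lemma 4(c), or by the shape of $G$, we have $E(\tau)-E(\tau-t)\ge t/32$ for some $0<t\le2$. Cover these $\tau$ by such intervals $[\tau-t,\tau]$ with overlap at most two. By (15), their probability is at most $0.01$.

Next we use an isolation argument in the manner of Beier and Vöcking (2006). Put $\rho=2^{-N}$ and $g=\rho^2/(1000\nu N)$. Suppose two feasible points of cost at most $E(\tau)+g$ differ by at least $\rho/2$ in $v_i$. Then the optimal values of $v_i$ for $\phi_i\pm8g/\rho$ differ by at least $\rho/4$. The optimal $v_i$ is monotone in $\phi_i$ with range at most $2$. By Markov's inequality this event has probability at most $16g/\rho^2$.

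Different knots of $G$ differ in cost by more than $g$. So, except with probability $0.02$, at most one feasible point whose variables are all local minimizers costs at most $E(\tau)+g$.

Fix the $\phi_i$, and consider the $\tau$ with this property and with $R>0$. Distinct optimal solutions for such $\tau$ differ in cost by more than $g$. By (15) there are at most $\nu/g$ of them. Each has surplus below $g/10$ on a $\tau$-set of measure at most $g/10$. This excludes a further probability of at most $0.05$. Since $g/10\ge2q^{-9}4^{-N}$, (b) follows. ∎

*Proof of Theorem 2.* Let $\sigma=1/L$, and choose $q$ maximal with $T^4\le L$.

*Step 1: realizing a staircase in the form (1).* We proceed by induction on the depth. The variables $\xi$ and $\zeta$ are as in (13), with the added bound $\zeta\le(21\nu)^2$. The constraint $X\ge10\nu$ is multiplied by $\sigma/\nu$, so that its noise produces $\tau$.

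In each comb we replace $-v^2/8+\phi v$ by the concave term $100t-(v-t)^2/8$. The new variable $t$ is subject to $t\le100$ and $(\sigma/20)t\ge0$. It is always optimal to put $t$ at its perturbed lower bound, which makes $\phi=t/4$ uniform on $[-5,5]$.

For the rows (10) we aim at the capacities
$$4^{1-k}\big(1+(2k-1)q^{-12}\big)\qquad\text{and}\qquad4^{1-k}\big(1+2kq^{-12}\big).$$
Relative errors up to $q^{-12}/4$ preserve (11). A row with target $w\ge1/(64T)$ is imposed directly. This includes the only row of (10) containing $v=z_0$.

A row with smaller target $w$ is replaced by $q^{44}$ copies. Each variable of (10) is split into nonnegative parts, one for every choice of a copy of each of its at most three rows. The *load* of a copy is the left side of the row, formed with the parts assigned to that copy.

Each copy receives its own staircase of depth $N'$, where $Tw\le4^{-N'}<4Tw$. In a comb of depth $j$ we have $3\le N'<j-q$. The objective of this staircase is added to the total objective, and its constraint in (14) becomes
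$$X\ge\tau+\Gamma\cdot\text{load},\qquad\Gamma=q^{44}\mu_{N'}/w .$$
Here $\mu_{N'}$ is the mean of $\min\{R,8\cdot4^{-N'}\}$ for that staircase without load. By induction and Lemma 5, $q^{-9}4^{-N'}\le\mu_{N'}\le8\cdot4^{-N'}$. Hence $T\le\Gamma\le32q^{44}T$.

A staircase of depth $N=\ell q$ has at most $\ell$ generations. It therefore has at most $q^{150\ell}$ variables and constraints. Let $\ell\ge0$ be the largest integer with
$$q^{150\ell}\le\min\{r+1,\;T^{1/3}\},$$
and suppose for now that $\ell\ge1$. Then $\ell\ge c\kappa$. The Hessian is negative semidefinite, and its rank is at most $r$ since some variables occur only linearly.

*Step 2: the realization behaves as intended.* Translate the nonnegative packing variables by their perturbed lower bounds. The linear costs, the direct rows and the thresholds $\tau$ then deviate from their design by at most $T^{-2}$. We couple the shifted thresholds with independent unshifted ones, which fails with probability at most $1/T$. The means $\mu_{N'}$ refer to this coupled model. In it, the staircases of one row are independent and identically distributed.

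Suppose the staircases of a comb satisfy Lemma 5(a). Loading a copy by an amount $e$ beyond $R/\Gamma$ then costs at least $20e$. The excess can be removed, without changing $v$, at a loss of profit of at most $12e$. So the copy acts exactly as a row of capacity $R/\Gamma$.

By Hoeffding's inequality, the truncated capacities $\min\{R,8\cdot4^{-N'}\}/\Gamma$ sum to $w(1\pm q^{-12}/4)$, except with probability $T^{-2}$.

The sums of the parts range exactly over the polytope (10) with the summed capacities. Indeed, a feasible point can be split in proportion to the products of the capacities of the copies.

The best contribution of the cost errors over all splittings is a concave piecewise linear function $\chi$ of the sums. To pass from one point to another, first decrease parts, and then distribute the increases in proportion to the products of the remaining capacities. This shows that $\chi$ is $T^{-2}$-Lipschitz.

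Minimizing out the auxiliary variables therefore gives a comb, up to an additive constant. Its data are independent of its own $\phi$ and of the threshold of the staircase containing it. So Lemma 5 applies generation by generation. The total probability of failure is $O(q^{17}T^{-2/3})$.

*Step 3: counting.* Take the unloaded staircase of depth $N=\ell q$, with unperturbed parameter $y^\circ$. Let $Y$ vary the right-hand side of its constraint (14) by $\pm2\sigma$.

All norms and all variables are $O(T^2)$. Feasibility persists under the perturbations in (ii): put the packing variables at their lower bounds and every $\xi=19\nu$. So the instance is $L$-admissible.

For almost every parameter the solution is unique, because the optimal value is concave in $p$. It is then a vertex. With probability at least $0.8$, its surplus lies in $(0,8\cdot4^{-N}]$.

Fix all noise except $\tau$. A vertex with positive surplus is determined by its active set, independently of $\tau$. So one active set accounts for a set of such $\tau$ of measure at most $8\cdot4^{-N}$. The segment $Y+\omega$ covers the whole range of $\tau$, which has length $2\nu$. Hence
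$$\mathbb E\,N(Y+\omega)\ge4^N=T^\ell\ge L^{c\kappa}.$$

*Step 4: the modulus.* Consider a comb of depth $N$. It has at most $2^{N/2}+1$ knots that are endpoints or have level at most $N/2$.

Divide $[-5,5]$ into intervals of length $\rho=2^{-N}$. By Lemma 4(a), the convex hulls of the corresponding sets of local minimizers have length at most $8\rho$ and cover $[0,w_1]$. At least $1/(16\rho)$ of these hulls avoid the knots just mentioned. So with probability at least $1/160$, none of those knots is a local minimizer.

There are $\nu$ independent combs of depth $N$. Hence, with probability at least $0.8$, the surplus is positive and some optimal $v_i$ is a knot of level $k>N/2$. By semialgebraicity, this situation almost surely persists in a neighborhood, with the same knot.

The knot solves $z_{k-1}(v)=w_k-w'_k/2$, where $z_{k-1}$ has slope $\pm2^{1-k}$. Vary the right-hand side of the row for $w_k'$ or, if that row was copied, of a copy with positive capacity. Then $w'_k$ changes at the rate $1$ or $\nu/(\sigma\Gamma)\ge1$, and no other capacity changes. So $v_i$ moves at a rate of at least $2^{N/2-2}\ge L^{c\kappa}$.

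*Step 5: the case $\ell=0$.* Here $\kappa=O(1)$. Take $C=0$ and $n=\lfloor L^{1/3}\rfloor$. Use the constraints $0\le x_i\le1$, multiplied by $L^{-1/2}$, and the costs $p_i=t-i/n$ for $0\le t\le2$. The perturbed segment meets at least $n+1$ stability sets, and the modulus is almost surely at least $L^{1/2}$. ∎

For negative semidefinite $C$, Theorem 1, Corollary 1 and Theorem 2 together determine the exponent up to an absolute factor. The examples also belong to the class of all problems with at most $r$ negative eigenvalues. For that class, the upper and lower exponents differ by a factor $O(\log\log L)$.

## REFERENCES

Bach, E., A.E. Black, S. Huiberts and S. Kafer (2025). Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, Vol. 35, pp. 855-881.

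Brudnyi, Yu.A. and M.I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, Vol. 7, pp. 345-356.

Friedlander, M.P. (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Kelner, J.A. and E. Nikolova (2007). On the hardness and smoothed complexity of quasi-concave minimization. *Proc. 48th IEEE Symposium on Foundations of Computer Science*.

Kelner, J.A. and D.A. Spielman (2006). A randomized polynomial-time simplex algorithm for linear programming. *Proc. 38th ACM Symposium on Theory of Computing*.

Klatte, D. (1983). On the Lipschitz behavior of optimal solutions in parametric problems of quadratic optimization and linear complementarity. WP-83-121, IIASA, Laxenburg.

Klee, V. and G.J. Minty (1972). How good is the simplex algorithm? In *Inequalities III*, Academic Press, New York, pp. 159-175.

Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, Vol. 29, pp. 341-346.

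Murty, K.G. (1980). Computational complexity of parametric linear programming. *Math. Programming*, Vol. 19, pp. 213-219.

Nesterov, Yu. and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

Robinson, S.M. (1981). Some continuity properties of polyhedral multifunctions. *Math. Programming Study*, Vol. 14, pp. 206-214.

Spielman, D.A. and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, Vol. 51, pp. 385-463.

Vavasis, S.A. (1992). Approximation algorithms for indefinite quadratic programming. *Math. Programming*, Vol. 57, pp. 279-311.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, Vol. 94, pp. 103-114.
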